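# Core Numbers after Δ Matchings: Nearly Tight Space Bounds for Beating the Matching Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel core maintenance based on matching rests on the fact that one matching changes every core number by at most one. More generally, a batch of insertions, or of deletions, with maximum degree $\Delta$ changes it by at most $\Delta$. The old core numbers thus predict the new ones with error $\Delta/2$. We ask how many bits about the graph must be kept, before the batch is known, to achieve error $\varepsilon\Delta$ for a fixed $0<\varepsilon<1/2$. We answer this up to polylogarithmic factors for $n$-vertex graphs with core numbers at most $k$, assuming $C_0\Delta\log^3 n\le k\le n/C_0$ for an absolute constant $C_0$. For a queried vertex, the answer is $nk\min\{1,k/\Delta^2\}$ with randomization and $nk$ without. For the maximum core number, it is $nk\min\{1,k/\Delta^2\}^2$ with randomization and $nk\min\{1,nk/\Delta^3\}$ without. The lower bounds are unconditional. They hold even when the batch is a union of $\Delta$ matchings and the change is promised to be either $0$ or $\Delta$.

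## I. Introduction

Core numbers are a standard measure of how deeply a vertex lies in the cohesive part of a network. The core number of $v$ is the largest $j$ such that $v$ belongs to a subgraph of minimum degree at least $j$. The maximum core number is the degeneracy of the graph. Since networks change, much work has gone into updating these values after a batch of edge insertions or deletions.

Wang, Yu, Jin, Hua, Shi and Xia [1] identified a basic obstacle: it is hard to tell how far a batch will move a core number. They avoid it by splitting the batch into matchings, each of which moves every core number by at most one. For an inserted batch of maximum degree $\Delta$, their argument places the new value in the interval $[core(v),core(v)+\Delta]$. This uses nothing about the graph except its core numbers. One may hope that a richer index, such as several counters per vertex or a peeling order, would give a shorter interval.

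We show that this is expensive. Take a graph with core numbers at most $k$, which has at most $nk$ edges. In the range stated below, if $\Delta\le\sqrt k$, then shortening the interval even by one requires $\widetilde\Omega(nk)$ bits. This is nearly the size of the graph, and it is needed even for the maximum core number alone.

There are two difficulties. First, the maximum core number is robust. A stored bit that moves it by $\Delta$ must affect about $\Delta^2$ edges, so giving each bit its own edges stores only about $nk/\Delta^2$ bits. We let many bits share the same edges, using two layers of a code based on Fourier coefficients. Second, the batch gives a vertex at most $\Delta$ spare neighbors, while evaluating such a code by peeling removes far more. We therefore let the batch specify only $O(\log k)$ bits, which the graph amplifies and expands.

Our contributions are the following. They assume $C_0\Delta\log^3 n\le k\le n/C_0$ and a fixed $\varepsilon\in(0,1/2)$.

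- We determine, up to factors polylogarithmic in $n$, the number of bits needed for error $\varepsilon\Delta$. Table I gives the answers, which are the same for insertions and deletions.
- All four lower bounds already hold for distinguishing a change of $0$ from a change of $\Delta$.
- As a by-product, estimating the degeneracy within $\pm\lambda$ in one pass over an insertion stream takes $\widetilde\Theta(\min\{n^2,n^4/\lambda^4\})$ bits with randomization, for $\lambda$ up to a small multiple of $n/\log^3n$. The lower bound in [12] is $\Omega(n^2/\lambda^2)$.

**Table I. Optimal summary size, up to polylogarithmic factors**

| | Core number of a queried vertex | Maximum core number |
|---|---|---|
| Randomized | $nk\min\{1,k/\Delta^2\}$ | $nk\min\{1,k/\Delta^2\}^2$ |
| Deterministic | $nk$ | $nk\min\{1,nk/\Delta^3\}$ |

These bounds concern stored information. They do not bound the running time of an algorithm that keeps the whole graph.

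Section II reviews earlier work and Section III defines the problems. Section IV develops the tools. Sections V and VI treat insertions and deletions, and Section VII concludes.

## II. Related Work

In a static graph, peeling computes all core numbers in linear time [4]. Single-edge maintenance was studied in [5], [6], [7]. Besides matchings [1], the edge sets known to change core numbers by at most one include superior edge sets [2], joint edge sets [3], and sets selected through a peeling order [8]. Conditional lower bounds on update time appear in [10], [11]. The idea of simulating a circuit by peeling, which we use, is due to Anderson and Mayr [9].

The closest results concern streams. Bera, Chakrabarti and Ghosh [12] proved the $\Omega(n^2/\lambda^2)$ bound mentioned above. Their statement does not limit the degree of the later edges. They also showed that a random vertex partition lowers the degeneracy proportionally, which is one direction of our vertex-sampling analysis. Esfandiari, Lattanzi and Mirrokni [13] approximate all core numbers with relative error $\delta$ in $\widetilde O(n/\delta^2)$ space. Our randomized upper bound for a queried vertex corresponds to theirs with $\delta$ about $\Delta/k$, and we claim no novelty for it. Multi-pass lower bounds for exact values are given in [14]. We know of no earlier bounds for the bounded-degree problem defined below.

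Several of our tools have known ancestors. Hiding bits in inner products of size $\sqrt d$ underlies the Gap-Hamming reduction of [16]. Lemma 3 follows the pattern of Elton's theorem [17]. Computing parity as a sum of threshold gates is classical [18]. A gap between sketches that answer each query and sketches that answer all queries is known for cuts [15].

## III. Problem Definitions

Graphs are simple and undirected. We write $d_G(v)$ for the degree, $core_G(v)$ for the core number, and $\kappa(G)=\max_v core_G(v)$. Logarithms are binary unless written $\ln$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$.

If some vertex order gives every vertex at most $j$ later neighbors, then $\kappa(G)\le j$. Conversely, a *peeling order* lists the vertices by nondecreasing core number and gives each $v$ at most $core_G(v)$ later neighbors [4].

**Definition 1 (Δ-Batch).** A $\Delta$-batch is an edge set $B$ of maximum degree at most $\Delta$. In the *incremental* case, $B$ is disjoint from $E(G)$ and the new graph is $G'=G+B$. In the *decremental* case, $B\subseteq E(G)$ and $G'=G-B$.

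**Definition 2 (Summary).** A summary of size $s$ encodes each graph $G$ on $[n]$ with $\kappa(G)\le k$ as a string of $s$ bits. A decoder later receives this string and a $\Delta$-batch, but has no access to $G$.

**Definition 3 (Core Estimation).** In *vertex estimation*, the decoder also receives a vertex $v$ and must output $core_{G'}(v)$ within $\pm\varepsilon\Delta$. In *maximum estimation*, it must output $\kappa(G')$ within $\pm\varepsilon\Delta$. A deterministic summary is always correct. A randomized summary may use shared random bits, and must be correct with probability at least $2/3$ for each fixed graph and query.

Throughout, $\varepsilon\in(0,1/2)$ is fixed and $n,k,\Delta$ are positive integers with $n\ge2$. The lower bounds assume
$$C_0\,\Delta\log^3 n\le k\le n/C_0, \tag{1}$$
where $C_0$ is a sufficiently large absolute constant.

We use the following standard facts.

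- *Indexing* [19]. If any requested bit of an $N$-bit string can be recovered from a message with probability $2/3$, using shared randomness, then the message has $\Omega(N)$ bits.
- *Sauer–Shelah* [20]. A family of more than $\sum_{i\le r}\binom di$ sign vectors of length at most $d$ realizes all sign patterns on some set of more than $r$ coordinates.
- *Hoeffding.* If $\xi_i\in[-1,1]$ are independent, then $\sum g_i\xi_i$ exceeds its mean by $a$ or more with probability at most $\exp(-a^2/(2\|g\|_2^2))$.
- *Bernstein.* A sum of independent centered terms, each of absolute value at most $b$ and with total variance at most $V$, exceeds $a$ in absolute value with probability at most $2\exp(-\min\{a^2/(4V),a/(2b)\})$.
- *Chernoff.* A binomial variable with mean at most $\mu$ deviates from its mean by more than $a\le\mu$ with probability at most $2\exp(-a^2/(3\mu))$.

## IV. Theoretical Basis

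We first describe graphs whose response to $\Delta$ matchings can be programmed. We then give the code used to store data in them.

### A. Core Number Change after Inserting Δ Matchings

The first lemma is the argument of [1], where it is stated for $\Delta=1$.

**Lemma 1.** Inserting a $\Delta$-batch raises each core number by an amount in $[0,\Delta]$. Deleting one lowers it by an amount in $[0,\Delta]$.

*Proof.* Core numbers are monotone in the edge set. Removing the batch from any subgraph lowers its minimum degree by at most $\Delta$. ∎

**Definition 4 (Network).** A network $H$ is an acyclic orientation of a simple graph with integer thresholds $\theta(v)\ge0$. We write $In(v)$ and $Out(v)$ for the in- and out-neighbors of $v$, and require:

1. The sources are $s_i^+,s_i^-,z_i$ for $i\in[L]$, and have threshold $0$. We call $i$ a *port*, $s_i^\pm$ its *switches*, and $z_i$ its *partner*. The ports are divided into at least two *blocks*, each of size $\Delta$.
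2. Every other vertex has $|In(v)|\ge\theta(v)+\Delta$.
3. Every vertex has $\theta(v)+|Out(v)|\le(k-1)/2$.

The graph $G(H)$ is obtained by forgetting directions, adding a clique $Q$ on $k+1$ vertices, and joining each $v\in V(H)$ to exactly $k-\theta(v)-|Out(v)|$ vertices of $Q$. This number is at least $|Q|/2$. The partners of the first block use an initial segment of $Q$, and those of the second block use a final segment. Hence every vertex of $Q$ is adjacent to at least $\Delta$ partners.

For a *setting* $x\in\{\pm1\}^L$, the batch $B_x$ joins each switch $s_i^{x_i}$ to all partners in its block. It is a disjoint union of copies of $K_{\Delta,\Delta}$, and hence a union of $\Delta$ matchings. Put $G^+(H)=G(H)+B_x+B_{-x}$, which does not depend on $x$.

**Definition 5 (Gain).** Given $x$, process $H$ in topological order. The gain of $v$ is
$$d_{B_x}(v)+\#\{\text{active in-neighbors of }v\}-\theta(v),$$
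and $v$ is *active* if its gain is positive.

The active sources are the partners and the switches $s_i^{x_i}$. They all have gain $\Delta$.

**Lemma 2.** Let $H$ be a network, let $x$ be a setting, and let $G'=G(H)+B_x$.

(i) All core numbers in $G(H)$ equal $k$, and all those in $G^+(H)$ equal $k+\Delta$.

(ii) Suppose the gain of each active vertex is at least $\Delta$ plus its number of inactive out-neighbors. Then every active vertex has core number $k+\Delta$ in $G'$.

(iii) Let $R=\{v\in V(H):core_{G'}(v)>k\}$. Every $v\in R$ is active and satisfies
$$d_{B_x}(v)+|In(v)\cap R|-\theta(v)>|Out(v)\setminus R|. \tag{2}$$
If $R$ contains no partner, then all core numbers in $G'$ equal $k$.

*Proof.* For $v\in S\subseteq V(H)$, the degree of $v$ in $G'[S\cup Q]$ is
$$k+d_{B_x}(v)+|In(v)\cap S|-\theta(v)-|Out(v)\setminus S|. \tag{3}$$

(i) In $G(H)$, a network vertex has degree $k+|In(v)|-\theta(v)$. So $G(H)$ has minimum degree at least $k$, and all its vertices except the sources have degree at least $k+\Delta$. In $G^+(H)$, the sources also have degree at least $k+\Delta$. Now list the switches, then the partners, then the rest of $H$ topologically, and then $Q$. Each vertex has at most $k$ later neighbors in $G(H)$ and at most $k+\Delta$ in $G^+(H)$.

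(ii) Let $S$ be the active set. By (3), its vertices have degree at least $k+\Delta$ in $G'[S\cup Q]$. So do the vertices of $Q$, since $S$ contains all partners. Lemma 1 gives equality.

(iii) The vertices with core number above $k$ lie in $R\cup Q$, and each has more than $k$ neighbors among them. Thus (3) gives (2). Induction in topological order then shows that all vertices of $R$ are active. If $R$ contains no partner, the vertices with core number above $k$ span no edge of $B_x$. They then induce a subgraph of $G(H)$ with all degrees above $k$, which is empty by (i). ∎

**Discussion.** The last term of (3) is the main constraint on our constructions. An active switch has no degree to spare, so it cannot afford even one inactive out-neighbor.

### B. Storing Signs in Fourier Coefficients

Let $d=2^w$. For $i,t\in\{0,1\}^w$, let $\langle i,t\rangle$ be the integer inner product and let $|i|=\langle i,i\rangle$. For $a:\{0,1\}^w\to\{\pm1\}$, put
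$$\hat a(t)=\sum_i a(i)(-1)^{\langle i,t\rangle}.$$

**Lemma 3.** There is an absolute constant $c\in(0,1]$ with the following property. For every $w\ge1$ there is a set $I\subseteq\{0,1\}^w$ with $|I|\ge cd$ such that, for every $\zeta:I\to\{\pm1\}$, some $a:\{0,1\}^w\to\{\pm1\}$ satisfies
$$\zeta(t)\hat a(t)\ge c\sqrt d\qquad\text{for all }t\in I.$$

*Proof.* Let $h$ be the binary entropy function. Fix $\delta\in(0,1/80)$ with $h(40\delta)\le0.02$. Put $d_0=\delta^{-2}$ and $c=1/d_0$. If $d\le d_0$, take $I=\{0\}$ and let $a$ be constant.

Now let $d>d_0$ and choose $a$ uniformly at random. Each $\hat a(t)$ is a sum of $d$ independent signs. Its second moment is $d$ and its fourth moment is at most $3d^2$, so Hölder's inequality gives $\mathbb E|\hat a(t)|\ge\sqrt{d/3}$. By Parseval's identity, $Z=\sum_t|\hat a(t)|$ never exceeds $d^{3/2}$. Hence $\Pr[Z\ge d^{3/2}/2]\ge0.15$.

The values of $\hat a(t)$ are even, and each has probability at most $d^{-1/2}$. Therefore $J(a)=\{t:|\hat a(t)|<\delta\sqrt d\}$ has expected size at most $2\delta d$, and $\Pr[|J(a)|>40\delta d]\le0.05$. There are at most $2^{0.02d}$ sets of size at most $40\delta d$. So for some fixed $J$, the event
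$$\mathcal E=\{J(a)=J\text{ and }Z\ge d^{3/2}/2\}$$
has probability at least $0.1\cdot2^{-0.02d}$.

Suppose that $a\in\mathcal E$ and that $\hat a$ has sign pattern $\zeta$ outside $J$. Then $\sum_{t\notin J}\zeta(t)\hat a(t)\ge d^{3/2}/3$. The left side is a linear form in $a$ whose coefficient vector has squared norm at most $d^2$. By Hoeffding's inequality, each pattern $\zeta$ therefore accounts for probability at most $e^{-d/18}\le2^{-0.08d}$.

Thus at least $0.1\cdot2^{0.06d}>2^{h(\delta)d}$ patterns occur in $\mathcal E$. By the Sauer–Shelah lemma, all patterns occur on some set $I$ that is disjoint from $J$ and has size above $\delta d$. On $I$, the coefficients of every $a\in\mathcal E$ have absolute value at least $\delta\sqrt d$. Since $c\le\delta$, the lemma follows. ∎

## V. Incremental Core Estimation

### A. Lower Bounds for Randomized Summaries

**Construction.** Let $w,\rho\ge1$ be integers such that $d=2^w$ satisfies
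$$c\rho\sqrt d\ge2\Delta,\qquad 7\rho d(w+2)^2\le k. \tag{4}$$
Put $F=\rho d(w+2)$ and $A=3F$, so that $2\Delta\le\rho d\le F$. The data are functions $a_{j,r}:\{0,1\}^w\to\{\pm1\}$, for $j\in\{0,1\}^w$ and $r\in[\rho]$. The network has five parts.

1. *Ports.* There are $2w+1$ blocks, and we use only settings that are constant on each block. Reading $+$ as $1$ and $-$ as $0$, the first $w$ blocks spell a string $t$ and the next $w$ spell a string $u$. The last block is the *master* block.

2. *Amplifiers.* For each block and each sign $e$, there are two sets $P,P'$ of $A$ vertices with threshold $0$. We add all arcs from the block's $\Delta$ switches of sign $e$ to $P$, and all arcs from $P$ to $P'$. A vertex *reads sign $e$ of the block* if it receives arcs from all of $P'$.

3. *Layers $X$ and $Y$.* Each layer has a *pair*, made of an upper and a lower vertex, for every triple $(i,\ell,r)$ with $i\in\{0,1\}^w$, $0\le\ell\le|i|$ and $r\in[\rho]$. Thus $|X|=|Y|=F$. All these vertices read both signs of the master block. In $X$, the upper vertex also reads sign $+$ of the $t$-blocks at the positions where $i$ has a $1$, and the lower vertex reads sign $-$ of these blocks. Layer $Y$ does the same with the $u$-blocks. Put $\gamma(v)=A(\ell+1)$ for an upper vertex and $\gamma(v)=A(|i|-\ell+1)$ for a lower one. For $v\in X$, set $\theta(v)=\gamma(v)-A$.

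4. *Data arcs.* Each vertex $v$ of the pair $(j,\ell,r)$ in $Y$ receives arcs from both vertices of every pair $(i,\ell',r')$ in $X$ with $(-1)^{\ell+\ell'}=a_{j,r}(i)$. If there are $\pi(v)$ such pairs, set $\theta(v)=\gamma(v)+\pi(v)+\rho d/2$.

5. *Outputs.* There are $\Delta$ output vertices. Each receives arcs from all of $Y$ and from all $L$ partners, and reads sign $+$ of the master block. Their common threshold $\theta_O$ is either $L+A+F/2$ or $L+A$.

**Analysis.** We first check Definition 4. The difference $|In(v)|-\theta(v)$ is $\Delta$ on the sets $P$, at least $A$ on the sets $P'$ and on $X$, at least $A-\rho d/2$ on $Y$, and at least $F/2$ on the outputs. All these values are at least $\Delta$.

The sum $\theta(v)+|Out(v)|$ is at most $A$ on sources and amplifiers, $Aw+F$ on $X$, $A(w+1)+3F/2$ on $Y$, and $A(w+1)+F/2$ on the outputs. Each bound is at most $A(w+2)\le3k/7\le(k-1)/2$.

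The network has $3L+4A(2w+1)+2F+\Delta\le9A(w+2)<4k$ vertices. So $G(H)$ has at most $6k$ vertices.

Call a pair $(i,\ell,r)$ *selected* if it lies in $X$ and $\ell=\langle i,t\rangle$, or if it lies in $Y$ and $\ell=\langle i,u\rangle$.

**Lemma 4.** If the outputs are inactive, inserting $B_x$ changes no core number. If $|\hat a_{j,r}(t)|\ge c\sqrt d$ for all $j,r$, then the following also hold.

(i) Each unselected pair of $Y$ has exactly one active vertex. The selected pair with indices $j,r$ has two if $(-1)^{\langle j,u\rangle}\hat a_{j,r}(t)>0$, and none otherwise.

(ii) If the outputs have gain at least $\Delta$, then the new core number is $k+\Delta$ for active vertices and $k$ for inactive ones.

*Proof.* Inactive outputs lie outside $R$. Each partner has the $\Delta$ outputs as out-neighbors, so (2) then excludes it from $R$. Lemma 2(iii) gives the first claim.

(i) An amplifier is active exactly when its sign agrees with the setting. For a pair $(i,\ell,r)$ of $X$, define the *offset* $\varphi(v)$ as $\langle i,t\rangle-\ell$ for the upper vertex and $\ell-\langle i,t\rangle$ for the lower one. Define offsets in $Y$ in the same way, using $u$. In both layers, $v$ has exactly $\gamma(v)+A\varphi(v)$ active in-neighbors in amplifiers.

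So $v\in X$ has gain $A(\varphi(v)+1)$. A selected pair of $X$ thus has two active vertices, and an unselected pair has one.

Let $v$ belong to the pair $(j,\ell,r)$ of $Y$. Its number of active in-neighbors in $X$ is
$$\pi(v)+\rho\cdot\#\{i:(-1)^{\ell+\langle i,t\rangle}=a_{j,r}(i)\}=\pi(v)+\tfrac\rho2\bigl(d+(-1)^\ell\hat a_{j,r}(t)\bigr).$$
Its gain is therefore
$$A\varphi(v)+\tfrac\rho2(-1)^\ell\hat a_{j,r}(t).$$
The second term has absolute value between $\Delta$ and $\rho d/2\le A-\Delta$. Hence the offset decides the sign of the gain when it is nonzero, and the second term decides it otherwise. This proves (i). It also shows that active vertices of $Y$ have gain at least $\Delta$.

(ii) We verify the hypothesis of Lemma 2(ii). Active sources, active vertices in the sets $P$ and in $Y$, and the outputs all have gain at least $\Delta$ and no inactive out-neighbor. Active vertices in the sets $P'$ and in $X$ have gain at least $A$ and at most $2F\le A-\Delta$ inactive out-neighbors. Inactive vertices are covered by Lemma 2(iii). ∎

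**Theorem 5.** Under (1), randomized incremental maximum estimation and vertex estimation require, respectively,
$$\Omega\!\left(\frac{nk}{\log^8k}\min\{1,k/\Delta^2\}^2\right)\quad\text{and}\quad\Omega\!\left(\frac{nk}{\log^6k}\min\{1,k/\Delta^2\}\right)$$
bits. This holds even if the requested value is promised to stay at $k$ or rise to $k+\Delta$.

*Proof.* Put $K=k/(7(\log k+2)^2)$. Let $d$ be the largest power of two not exceeding $\min\{K,(cK/(4\Delta))^2\}$. By (1), $d\ge2$. Put $\rho=\lfloor K/d\rfloor\ge K/(2d)$. Then (4) holds, and $d=\Omega(K\min\{1,K/\Delta^2\})$. Let $I$ be the set from Lemma 3.

*Maximum estimation.* We store an arbitrary function $f:I\times I\to\{\pm1\}$ by applying Lemma 3 twice. First, for each $t\in I$, choose $b_t$ with
$$f(t,u)\,\hat b_t(u)\ge c\sqrt d\quad\text{for all }u\in I.$$
Then, for each $j\in\{0,1\}^w$, choose $a_j$ with
$$b_t(j)\,\hat a_j(t)\ge c\sqrt d\quad\text{for all }t\in I.$$
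Use $a_{j,r}=a_j$ and $\theta_O=L+A+F/2$.

To read $f(t,u)$, let the setting spell $t$ and $u$, with master sign $+$. By Lemma 4(i), the number of active vertices in $Y$ is
$$F/2+\rho\sum_j(-1)^{\langle j,u\rangle}b_t(j)=F/2+\rho\,\hat b_t(u).$$
So the outputs have gain $\rho\,\hat b_t(u)$. If $f(t,u)=+1$, this is at least $2\Delta$, and the maximum core number becomes $k+\Delta$. If $f(t,u)=-1$, it is negative, and no core number changes. One network thus stores $|I|^2\ge c^2d^2$ bits.

*Vertex estimation.* For each $j,r$, use Lemma 3 to store $|I|$ arbitrary signs in $a_{j,r}$. Use $\theta_O=L+A$. Let the setting spell some $t\in I$ and $u=0$, with master sign $+$. The layer $Y$ has $\rho dw/2\ge\Delta$ unselected pairs, so the outputs have gain at least $\Delta$. By Lemma 4, the upper vertex of the pair $(j,0,r)$ in $Y$ gets core number $k+\Delta$ if $\hat a_{j,r}(t)>0$, and $k$ otherwise. One network thus stores $\rho d|I|\ge cKd/2$ bits.

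In both cases, take $\lfloor n/(6k)\rfloor$ disjoint copies of $G(H)$ with independent data, and pad with isolated vertices. A query touches one copy. Its batch and its queried vertex depend only on the position of the requested bit. An estimate with error below $\Delta/2$ reveals that bit, so the indexing bound proves the theorem. ∎

**Discussion.** These batches have $O(\Delta^2\log k)$ edges, which is nearly the fewest that can raise $\kappa$ by $\Delta$. Indeed, list the vertices of a subgraph of $G'$ with minimum degree $k+\Delta$ in the peeling order of $G$. The $i$-th one needs at least $\Delta-i+1$ new edges to later vertices, for a total of at least $\Delta(\Delta+1)/2$.

For $\Delta\ge2$, the first bound of Theorem 5 also applies to deciding whether a batch is *available* in the sense of [1], that is, whether it changes every core number by at most one.

### B. Lower Bounds for Deterministic Summaries

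A deterministic summary must separate any two graphs on which some batch gives different outcomes. We may therefore choose the batch after seeing both graphs.

**Construction.** We use fresh parameters. Let $d$ be the largest multiple of $2\Delta$ not exceeding $k/10$, and let $T=\lfloor n/k\rfloor$. Let $\rho\in[1,\Delta]$ and $\tau\in[\Delta,d/4]$ be integers, and put $N_0=\lfloor d/\rho\rfloor$ and $N=TN_0$.

There are $Td$ ports, divided into *sections* $0,\dots,T-1$ of $d$ ports each. We write a setting as $(x_0,\dots,x_{T-1})$ with $x_h\in\{\pm1\}^d$.

There are $N$ *types* $(g,j)$, with $0\le g<T$ and $j\in[N_0]$. Type $(g,j)$ belongs to *group* $g$ and to section $(g+j)\bmod T$. Each section has $N_0$ types, and at most $\lceil N_0/T\rceil$ of them come from any one group.

Each type carries a vector $a\in\{\pm1\}^d$ and has $\rho$ *row* vertices for each sign $e$. Such a row receives an arc from the switch of sign $e\,a(i)$ at the $i$-th port of its section, for every $i\in[d]$. Its threshold is $d/2-2\tau$.

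Each group $g$ has a set $O_g$ of $\Delta$ outputs. They receive arcs from all rows of group $g$, from all partners of section $g$, and, if $g\ge1$, from all of $O_{g-1}$. Their threshold is their in-degree minus $\Delta$.

**Analysis.** Conditions 1 and 2 of Definition 4 are immediate. Condition 3 holds because $\theta(v)+|Out(v)|\le4d$ for every vertex. The graph has at most $6Td+k+1\le n$ vertices, and we pad it with isolated vertices.

Call a type with vector $a$ in section $h$ *quiet* if $|\langle a,x_h\rangle|\le2\tau$, and *loud* if $|\langle a,x_h\rangle|\ge4\tau$.

**Lemma 6.** After inserting $B_x$, the following hold.

(i) If all types are quiet, every row has core number $k+\Delta$.

(ii) A loud type has $\rho$ rows with core number $k$.

(iii) If some group has at least $\Delta/\rho$ loud types, no core number changes.

*Proof.* A row of sign $e$ has gain $2\tau+e\langle a,x_h\rangle/2$. In case (i), all rows have gain at least $\tau\ge\Delta$ and all outputs have gain $\Delta$. The only inactive vertices are switches, so Lemma 2(ii) applies. A loud type has $\rho$ inactive rows, which gives (ii).

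For (iii), inequality (2) says that an output in $R$ has fewer than $\Delta$ neighbors in $V(H)\setminus R$. Some group $g$ has at least $\Delta$ rows outside $R$, so $O_g\cap R=\emptyset$. The same then holds for the adjacent output sets, and by induction for all of them. By (2), no partner lies in $R$, and Lemma 2(iii) applies. ∎

A *word* assigns a vector to every type. Put $\alpha=1/(100\ln n)$.

**Lemma 7.** Under (1), there is a family $\mathcal F$ of words with $\log|\mathcal F|=\Omega(nk/(\rho\log^2n))$ and the following properties.

(i) Vectors used at different types are distinct, even across words. Any two distinct vectors used in $\mathcal F$ satisfy $|\langle a,b\rangle|\le\alpha d$.

(ii) In every word, the vectors $a$ of any one section satisfy $\sum_a\langle a,y\rangle^2\le12d^2$ for all $y\in\{\pm1\}^d$.

(iii) Any two words differ in at least $N/2$ types.

*Proof.* For each type, draw $W=\lfloor e^{\alpha^2d/8}\rfloor$ independent uniform candidate vectors. By Hoeffding's inequality, some two candidates have inner product above $\alpha d$ in absolute value with probability at most
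$$(NW)^2e^{-\alpha^2d/2}\le n^2e^{-\alpha^2d/4}.$$
By (1), this is below $1/4$.

For a uniform $a$ and a fixed $y$, comparison with Gaussian moments gives $\mathbb E\exp(\langle a,y\rangle^2/(4d))\le\sqrt2$. Fix a choice of one candidate index per type. By Markov's inequality and a union bound over sections and over $y$, the resulting word violates (ii) with probability at most $T\,2^d\,2^{d/2}e^{-3d}<1/8$.

Hence we can fix candidates that satisfy (i) and for which at least half of the $W^N$ words satisfy (ii). Select such words greedily, subject to (iii). Each selection excludes at most $2^NW^{N/2}$ words. Therefore
$$\log|\mathcal F|\ge\tfrac N2\log W-N-1=\Omega(Nd/\log^2n).$$
Finally, $d=\Theta(k)$ and $N=\Theta(n/\rho)$. ∎

**Theorem 8.** Under (1), deterministic incremental vertex estimation requires $\Omega(nk/\log^2n)$ bits. Deterministic incremental maximum estimation requires
$$\Omega\!\left(\frac{nk}{\log^3n}\min\{1,nk/\Delta^3\}\right)$$
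bits. Both bounds hold even if the requested value is promised to stay at $k$ or rise to $k+\Delta$.

*Proof.* For any two words $a,a'\in\mathcal F$, we find a query with answer $k$ for $a$ and answer $k+\Delta$ for $a'$. All words then need different encodings. We write $a_j$ for the vector that $a$ assigns to type $j$.

*Vertex estimation.* Take $\rho=1$ and $\tau=\lfloor d/4\rfloor$. Choose a type $j$ where the words differ, and set $x_h=a_j$ for every $h$. Type $j$ is loud in $a$. By Lemma 7(i), all types are quiet in $a'$. Query the row given by Lemma 6(ii).

*Maximum estimation.* Take
$$\tau=\max\{\Delta,\lceil\sqrt{6d\ln n}\,\rceil\},\quad M=\frac d{6\tau},\quad \rho=\left\lceil\frac{768\,\Delta\ln n}{TM^2}\right\rceil,\quad q=\frac{32\Delta}d.$$
By (1), we have $M\ge30\ln n$ and $q\le1/(6000\ln n)$. In particular, $\tau\le d/4$ and $\rho\le\Delta$. Also,
$$\rho=O\!\left(1+\frac{\Delta\tau^2\log n}{nk}\right)=O\!\left(1+\frac{\Delta^3\log n}{nk}\right).$$
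So $\log|\mathcal F|$ is at least the claimed bound, and it remains to find the setting.

Some group contains a set $J$ of at least $N_0/2$ types where the two words differ. Independently for $j\in J$, let $\xi_j$ be $+1$ or $-1$ with probability $q/2$ each, and $0$ otherwise. For each section $h$, let $J_h$ be the types of $J$ in that section, and put $y_h=\sum_{j\in J_h}\xi_ja_j$. We need three properties.

1. *At least $\Delta/\rho$ of the $\xi_j$ are nonzero.* Their number has mean at least $qd/(4\rho)=8\Delta/\rho\ge8$. By Chebyshev's inequality, it reaches half its mean with probability at least $1/2$.

2. *Every coordinate of every $y_h$ has absolute value at most $M$.* A coordinate is a sum of terms bounded by $1$, with variance at most $q\lceil N_0/T\rceil\le32\Delta/(\rho T)+1\le M^2/(12\ln n)$. By Bernstein's inequality, it fails with probability at most $2n^{-3}$.

3. *For every vector $b$ that either word uses in section $h$,*
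$$\Bigl|\sum_{j\in J_h:\,a_j\ne b}\xi_j\langle a_j,b\rangle\Bigr|\le d/6.$$
By Lemma 7, the terms are bounded by $\alpha d$ and the variance is at most $12qd^2$. By Bernstein's inequality, each $b$ fails with probability at most $2\exp(-\min\{1/(1728q),1/(12\alpha)\})\le2n^{-3}$.

The last two properties involve at most $3n$ events. So we can fix $\xi$ with all three properties.

Now choose the coordinates of each $x_h$ as independent signs with $\mathbb E x_h=y_h/M$. For each vector $b$ as above, Hoeffding's inequality shows that $\langle b,x_h\rangle$ differs from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/(2d)}\le2n^{-3}$. Fix a setting for which this never happens.

Since $d/M=6\tau$, every $j\in J_h$ satisfies
$$|\langle a_j,x_h\rangle-6\tau\xi_j|\le2\tau.$$
So at least $\Delta/\rho$ types of one group are loud in $a$. Every vector $b$ of $a'$ differs from all $a_j$ with $j\in J$, so it satisfies $|\langle b,x_h\rangle|\le2\tau$ in its section. Thus all types are quiet in $a'$. By Lemma 6, the new maximum core number is $k$ for $a$ and $k+\Delta$ for $a'$. ∎

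### C. Summaries Attaining the Bounds

Here we need only $1\le\Delta\le k\le n$. Storing all of $G$ takes $O(nk\log n)$ bits, which settles deterministic vertex estimation. We also do this whenever a sampling rate below is at least $1$.

**Randomized algorithm.** Put $\eta=\varepsilon\Delta/2$ and $p=30k\ln n/\eta^2$. Use the shared random bits to place each vertex in a set $U$ independently with probability $p$.

- For maximum estimation, store $G[U]$ and output $\kappa(G'[U])/p$, or $0$ if $U$ is empty.
- For vertex estimation, store all edges with an endpoint in $U$. Output $c_U(v)/p$, where $c_U(v)$ is the core number of $v$ in $G'[U\cup\{v\}]$.

The encoder gives up if it would store more than $10nkp^2$ edges in the first case, or more than $20nkp$ in the second.

**Deterministic algorithm.** Put $\eta=\varepsilon\Delta/3$ and $p=30nk/\eta^3$. A *sample* keeps some entries of each adjacency list. For a vertex $v$ and a set $S$, let
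$$D(v,S)=\min\{3k,|N_G(v)\cap S|\},\qquad \widetilde D(v,S)=\min\{3k,\tfrac1p\#\{\text{kept neighbors of }v\text{ in }S\}\}.$$
Call $v$ *bad for $S$* if these values differ by more than $\eta$. The encoder stores the first sample, in a fixed enumeration, that has at most $4nkp$ entries and at most $\eta$ bad vertices for every $S$.

Let $d_B(v,S)$ count the batch edges from $v$ to $S$. The decoder outputs the largest $y\ge0$ for which some set $S$ with $|S|>2\eta$ satisfies $\widetilde D(v,S)+d_B(v,S)\ge y$ for all but at most $\eta$ of its vertices. It outputs $0$ if there is no such $y$. We make no claim about the running time of this algorithm.

**Performance Analysis.**

**Theorem 9.** For $1\le\Delta\le k\le n$ and fixed $\varepsilon$, each entry of Table I is attained in the incremental case up to a factor $O(\log^3n)$.

*Proof.* The size bounds follow from the sampling rates. By Lemma 1, all core numbers of $G'$ are at most $2k$.

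*Randomized summaries.* By Markov's inequality, the encoder gives up with probability at most $1/10$. Write $c'(v)=core_{G'}(v)$ and fix a peeling order of $G'$. For each $v$, consider two sets: its later neighbors, and a fixed set of $c'(v)$ neighbors whose core numbers are at least $c'(v)$. By Chernoff's inequality, with probability at least $1-4n^{-4}$, each of these $2n$ sets $S$ satisfies $\bigl||S\cap U|-p|S|\bigr|\le p\eta$. Assume this event. Since $p<1$ forces $n>480$, the total failure probability is below $1/3$.

The vertex $v$ and the sampled vertices with core number at least $c'(v)$ induce a subgraph of minimum degree at least $p(c'(v)-\eta)$. Conversely, take any subset of $U\cup\{v\}$ that contains $v$. Its first vertex in the peeling order has core number at most $c'(v)$, and so has at most $p(c'(v)+\eta)+1$ neighbors in the subset. Since $p\eta\ge1$,
$$c'(v)-\eta\le c_U(v)/p\le c'(v)+2\eta.$$
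This proves correctness for vertex estimation.

It also gives $\kappa(G'[U])/p\le\kappa(G')+2\eta$. If $\kappa(G')>\eta$, the fixed neighbor set of a vertex with maximum core number meets $U$. So $U$ contains a vertex with maximum core number, and $\kappa(G'[U])/p\ge\kappa(G')-\eta$. If $\kappa(G')\le\eta$, this last inequality is trivial.

*Deterministic summary.* To see that the required sample exists, keep each entry independently with probability $p$. For a fixed $S$, vertices are bad independently, each with probability at most $2e^{-p\eta^2/(9k)}$. This is Chernoff's inequality, applied to $3k$ of the neighbors in $S$ when there are more. Take a union bound over $S$ and over sets of $\lfloor\eta\rfloor+1$ vertices. The probability that some $S$ has more than $\eta$ bad vertices is at most $8^ne^{-30n/9}<1/2$. The sample has at most $4nkp$ entries with probability at least $1/2$. So a suitable sample exists.

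Let $d'(v,S)=|N_{G'}(v)\cap S|$. Then
$$\min\{d'(v,S),2k\}\le D(v,S)+d_B(v,S)\le d'(v,S). \tag{5}$$
Let $S$ induce minimum degree $\kappa(G')$ in $G'$. If $|S|\le2\eta$, then $\kappa(G')\le2\eta$. Otherwise (5) shows that the output is at least $\kappa(G')-\eta$.

Conversely, let $S$ witness an output $y$. Remove its at most $\eta$ exceptional vertices and its at most $\eta$ bad vertices. The remaining set is nonempty, and by (5) it induces minimum degree at least $y-3\eta$ in $G'$. The error is therefore at most $3\eta=\varepsilon\Delta$. ∎

**Corollary 10.** There is a constant $C_1$ such that, for integers $1\le\lambda\le n/(C_1\log^3n)$, the randomized space complexity of estimating $\kappa$ within $\pm\lambda$ in one pass over an insertion stream is $\widetilde\Theta(\min\{n^2,n^4/\lambda^4\})$.

*Proof.* Take $\Delta=3\lambda$ and $\varepsilon=1/3$. The memory of a streaming algorithm after reading $G$ is a summary, so Theorem 5 with $k=\lfloor n/C_0\rfloor$ gives the lower bound. For the upper bound, run the randomized algorithm with $k=n$ and an empty batch, storing the edges inside $U$ as they arrive. Store $U$ explicitly, and give up if $|U|>10np$. This adds at most $1/10$ to the failure probability. It does not affect the space bound, since $np\ge1$. ∎

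## VI. Decremental Core Estimation

The same networks handle deletions. The difference is that we start with both switches of every port joined to the partners of their block.

**Theorem 11.** Under (1), the lower bounds of Theorems 5 and 8 hold in the decremental case, even if the requested value is promised to stay at $k$ or fall to $k-\Delta$. The upper bounds of Theorem 9 also hold in the decremental case.

*Proof.* Build the networks with $k-\Delta\ge k/2$ in place of $k$, which affects only constants. Summarize $G^+(H)$, whose core numbers all equal $k$ by Lemma 2(i). Deleting the $\Delta$-batch $B_{-x}$ gives $G(H)+B_x$. So every incremental query to a network has a decremental counterpart with the same answer.

Only randomized maximum estimation needs one more step, because the other copies must not keep the maximum at $k$. In each of them, delete $B_{-x'}$ for a setting $x'$ with master sign $-$. The outputs there have gain at most $F/2-A<0$. By Lemma 4, all core numbers in these copies become $k-\Delta$. The copies are disjoint, so the whole batch is still a union of $\Delta$ matchings.

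The randomized summaries and their analysis are unchanged. In the deterministic decoder, subtract $d_B(v,S)$ instead of adding it. Inequality (5) still holds with this sign, because $3k-\Delta\ge2k$, and the rest of the proof is the same. ∎

## VII. Conclusion

The matching argument of [1] estimates new core numbers with error $\Delta/2$ from the old core numbers alone. Within the range (1), we determined up to polylogarithmic factors the space needed for any constant-factor improvement. Randomized summaries must be nearly as large as the graph until $\Delta$ reaches about $\sqrt k$. Deterministic summaries of the maximum core number must be that large until $\Delta$ reaches about $(nk)^{1/3}$, and those of individual core numbers must be that large throughout the range. The exact logarithmic factors, and the parameters outside (1), remain open.
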